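# Sampling Flat Modes of Strongly Rayleigh Distributions: A Sharp Threshold at Two Replicas

Claude

*Autonomous unpublished manuscript*

## Abstract

Local entropy biases a discrete distribution toward its flat modes when it is given a weight $y>1$. Integer $y$ corresponds to $y$ coupled replicas. We determine how large $y$ can be for strongly Rayleigh targets with a computable generating polynomial, a class that includes determinantal point processes (DPPs) and random spanning trees. For all fixed rational $y\in[1,2]$ and smoothing levels $\eta\ge0$, the flat-mode distribution can be sampled in polynomial time. The same holds for weighted matroid bases. For rational $y>2$ and $\eta$ below an explicit positive threshold, no polynomial-time sampler exists for DPPs unless NP = RP. At $\eta=0$ this places the threshold for exponentiated DPPs at exponent two. The algorithm uses the infinite divisibility of the lognormal law to replace the Gaussian auxiliary variable by bits.

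## 1 Introduction

Flat modes are states whose neighbors also carry substantial probability. Mohanty, Bhattacharya and Zhang [1] proposed the Entropic Discrete Langevin Proposal (EDLP) to reach them in discrete spaces. It couples the discrete variable $\theta$ to a continuous variable $a$ with density proportional to $e^{\mathcal F(a;\eta)}$, where $\mathcal F$ is the local entropy.

Two issues remain. The $\theta$-marginal of this coupling is the original target $\pi$, so the preference for flat modes disappears at stationarity. Also, the mixing-time bounds in [1] are exponential in the dimension.

The first issue is removed by using $e^{y\mathcal F}$ with $y>1$, as in the robust ensemble of Baldassi et al. [2]. This leads to a basic question: if $\pi$ is easy to sample, how much flatness bias can be added in polynomial time?

We answer it for strongly Rayleigh targets. The parameters $y$ and $\eta$ are fixed rationals throughout. Our contributions are as follows.

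- For $1\le y\le2$ and every $\eta\ge0$, we give a polynomial-time sampler for strongly Rayleigh and matroid targets, given evaluations of the generating polynomial. This includes non-integer $y$, where the replica representation is unavailable.
- For the same targets and weights, and $\eta>0$, the Langevin diffusion on the local entropy mixes in polynomial time from a warm start.
- For every $y>2$, sampling is NP-hard for DPPs when $0\le\eta<\eta_y$. The threshold $\eta_y$ is explicit and tends to $2$ as $y\to\infty$. For $\eta>2$ the auxiliary distribution is strongly log-concave at every $y$.

## 2 Related Works

**Flatness-aware Sampling.** Local entropy and coupled replicas come from statistical physics [2]. Li and Zhang [3] use a Gaussian coupling in continuous spaces, and [1] adapts it to discrete ones. Both work at $y=1$.

**Exponentiated Determinantal Processes.** Kulesza and Taskar [4] asked whether $\sum_S\det(L_S)^y$ is tractable. Anari, Liu, Oveis Gharan and Vinzant [5] gave sampling and counting algorithms for exponents at most one. Ohsaka and Matsuoka [6] proved hardness of exact computation for even $y\ge4$, and Ohsaka [7] proved inapproximability for $y\ge10^{10^{13}}$. We obtain hardness for every $y>2$. Our reduction follows the pattern of bistable gadgets joined by weak edges [8, 9], with a new determinantal gadget.

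**Lorentzian Polynomials and Informed Proposals.** We use the theory of Brändén and Huh [10] and the square-root proposals of Zanella [11]. Guo, Spielman and Zhang [12] recently derived Poincaré inequalities for Ising models from Lorentzian polynomials.

The proof of Proposition 5.4 pairs each element with a dual copy and bounds a recursively built flow using the Lorentzian signature. We recall this idea from a 2026 OpenAI preprint on counting common bases of two matroids. We cite that work from memory and use none of its statements. Our algorithm at $\eta=0$ or $y=2$ may also follow from that line of work, and we claim no priority for those cases. The new ingredients are the reduction from Gaussian local entropy at non-integer weight, its consequence for Langevin dynamics, and the matching hardness theorem.

## 3 Preliminaries

**Target Distribution.** Let $\pi$ be a distribution on $\{\pm1\}^d$. We identify $\theta$ with $B=\{i:\theta_i=1\}$ and write
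$$g(x)=\sum_B\pi(B)\prod_{i\in B}x_i .$$
The distribution is *strongly Rayleigh* if $g$ has no zero with all $\operatorname{Im}x_i>0$. Examples are the DPPs, where $g(x)\propto\det(A+\sum_ix_iv_iv_i^\top)$ with $A\succeq0$. These include spanning trees and the *$L$-ensembles* $\pi(B)\propto\det(L_B)$. A *matroid distribution* has $\pi(B)\propto\prod_{i\in B}w_i$ on the bases of a matroid, with all $w_i>0$.

**(F1)** [13, 14] Each of these two classes is closed under complementation of $B$ and under the parallel extension $x_i\mapsto\sum_ec_ex_e$, where the $x_e$ are new variables and $c_e>0$. In both classes, $g$ is log-concave on the positive orthant.

**Lorentzian Polynomials.** We use the following results from Section 2 of [10].

**(F2)** A homogeneous polynomial of degree $k$ with nonnegative coefficients is Lorentzian exactly when its support is M-convex and each partial derivative of order $k-2$ has a Hessian with at most one positive eigenvalue. The class is closed under products, nonnegative linear substitutions, derivatives in nonnegative directions, and limits.

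**Local Entropy.** For $\eta>0$, up to an additive constant,
$$\mathcal F(a;\eta)=\log\sum_\theta\pi(\theta)e^{-\|\theta-a\|^2/2\eta}.$$

Constants and polynomials may depend on $y$ and $\eta$, but not on $\pi$.

## 4 Entropic Informed Proposal

### 4.1 Target Joint Distribution: From Gaussians to Bits

For $y\ge1$, define
$$p_{y,\eta}(\theta,a)\propto\pi(\theta)\,e^{-\|\theta-a\|^2/2\eta}\,e^{(y-1)\mathcal F(a;\eta)} .$$
At $y=1$ this is the EDLP coupling. Its $a$-marginal is $p(a)\propto e^{y\mathcal F(a;\eta)}$. Its $\theta$-marginal is the *flat-mode distribution*
$$\pi_{y,\eta}(\theta)\propto\pi(\theta)\,\mathbb E_{\xi\sim\mathcal N(0,I)}\,e^{(y-1)\mathcal F(\theta+\sqrt\eta\,\xi;\eta)},$$
which rewards a state for the mass around it. We write $\pi_{y,0}\propto\pi^y$ for its limit as $\eta\to0$.

Put $R_i=e^{2a_i/\eta}$. Expanding the square gives
$$p(a)\propto g(R)^y\prod_ie^{-y(a_i+1)^2/2\eta}.\tag{1}$$
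Thus $p$ is a product of lognormal laws reweighted by $g^y$. Thorin [15] proved that every lognormal law is infinitely divisible. Each $R_i$ is therefore close to a weighted sum of independent bits.

**Lemma 4.1.** *Fix $y\ge1$ and $\eta>0$, and let $R=e^{2a/\eta}$ with $a\sim\mathcal N(-1,\eta/y)$. For large $M$, one can compute in time $\mathrm{poly}(M)$ a list of pairs $(c_e,p_e)$, with $Mc_e\in\{1,\dots,M^2\}$ and $M^{-12}\le p_e\le\frac12$, that has the following property. For independent $b_e\sim\mathrm{Bernoulli}(p_e)$, the variable $\tilde R=1/M+\sum_ec_eb_e$ can be coupled with $R$ and with $X\mid R\sim\mathrm{Poisson}(MR)$ so that*
$$\tilde R\le(X+1)/M,\qquad\|R-\tilde R\|_y\le CM^{-1/(2y)}.$$

A *lift* of $\pi$ is a distribution on subsets of $V=V_1\sqcup\dots\sqcup V_d$ of the form
$$\hat\pi(S)\propto g(\tilde R(S))\prod_{e\in S}\rho_e,\qquad\tilde R_i(S)=c_0+\sum_{e\in S\cap V_i}c_e,$$
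where $c_0,c_e,\rho_e>0$.

**Proposition 4.2.** *Fix $y\ge1$ and $\eta\ge0$, and let $\pi$ be arbitrary. In time $\mathrm{poly}(d,1/\varepsilon)$ one can compute the parameters of a lift with $\log(\max\hat\pi/\min\hat\pi)\le\mathrm{poly}(d,1/\varepsilon)$, together with a polynomial-time randomized decoder. On a sample from $\mu\propto\hat\pi^y$, the decoder's output is within $\varepsilon$ in total variation of $p$ if $\eta>0$, and of $\pi_{y,0}$ if $\eta=0$.*

### 4.2 Sampling Algorithm: Square-Root Proposals on the Bits

Let $\psi=\hat\pi^{y/2}$, so that $\mu\propto\psi^2$. Define
$$P(S,S')=\frac{\psi(S')}{W(S)}\,\mathbf 1\{|S\triangle S'|\le2\},\qquad W(S)=\sum_{|S\triangle S'|\le2}\psi(S').\tag{2}$$
This chain is reversible for $\nu\propto\psi W$.

**Algorithm 1.**

1. Construct the lift of Proposition 4.2.
2. Run $(I+P)/2$ from $S=\emptyset$ for a prescribed number of steps.
3. Accept $S$ with probability $\psi(S)/W(S)$. Otherwise return to step 2.
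4. Decode $S$. If $\eta=0$, this gives $\theta$. If $\eta>0$, it gives $a$, and we draw $\theta$ from $\pi(\theta\mid a)\propto\pi(\theta)e^{\langle a,\theta\rangle/\eta}$.

## 5 Theoretical Analysis

**Assumption 5.1.** The target $\pi$ is strongly Rayleigh or a matroid distribution.

**Assumption 5.2.** The polynomial $g$ can be evaluated at positive rational points in polynomial time, exactly or by a fully polynomial randomized approximation scheme.

Assumption 5.2 amounts to being able to evaluate the local entropy. It holds for DPPs by computing a determinant, and for matroids with an independence oracle by [5]. All proofs are in Appendix B.

### 5.1 Convergence Analysis for $y\le2$

For $\psi:2^V\to(0,\infty)$ and $S\subseteq V$, let $A^S$ be the matrix indexed by $V\setminus S$ with unit diagonal and
$$A^S_{ee'}=1-\frac{\psi(S)\,\psi(S+e+e')}{\psi(S+e)\,\psi(S+e')}\qquad(e\ne e').$$
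Call $\psi$ *doubly log-concave* if all these matrices are positive semidefinite, both for $\psi$ and for $S\mapsto\psi(V\setminus S)$.

**Proposition 5.3.** *Under Assumption 5.1, $\hat\pi^{\alpha}$ is doubly log-concave for every lift $\hat\pi$ and every $0<\alpha\le1$.*

**Proposition 5.4.** *Let $\psi$ be doubly log-concave on $n$ elements, with $\sum_S\psi(S)^2=1$ and $\mu=\psi^2$. Then*
$$\operatorname{Var}_\mu f\le n^2\,\mathcal E(f),\qquad\mathcal E(f)=\sum_{\{S,S'\}:\,|S\triangle S'|\le2}\psi(S)\psi(S')\,(f(S)-f(S'))^2 .\tag{3}$$
*Moreover, the chain (2) has spectral gap at least $1/(8n^4)$.*

We apply these with $\alpha=y/2$, which is where $y\le2$ is needed.

**Theorem 5.5.** *Fix $1\le y\le2$ and $\eta\ge0$. Under Assumptions 5.1 and 5.2, Algorithm 1 samples $\pi_{y,\eta}$ within total variation $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. For $\eta>0$ the same holds for the joint law $p_{y,\eta}$.*

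The bits also give information about continuous dynamics. Consider
$$da_t=\nabla\mathcal F(a_t;\eta)\,dt+\sqrt{2/y}\;dB_t .\tag{4}$$
Its drift is $(\mathbb E[\theta\mid a]-a)/\eta$. It is thus the continuous-time auxiliary update of EDLP, with $\theta$ averaged out and the temperature lowered to $1/y$.

**Theorem 5.6.** *Fix $1\le y\le2$ and $\eta>0$. Under Assumption 5.1, for every $\varepsilon\in(0,1)$ and smooth $f:\mathbb R^d\to[-1,1]$,*
$$\operatorname{Var}_pf\le\mathrm{poly}(d,1/\varepsilon)\,\mathbb E_p\|\nabla f\|^2+\varepsilon .$$
*Consequently, from an initial density at most $w\,p$, the diffusion (4) is within $\varepsilon$ of $p$ in total variation after time $\mathrm{poly}(d,w,1/\varepsilon)$.*

### 5.2 Hardness Analysis for $y>2$

With $h\sim\mathcal N(0,1/(y\eta))$, define
$$\chi(y,\eta)=1+(y-1)\frac{\mathbb E[\cosh^y(h)\tanh^2(h)]}{\mathbb E[\cosh^y(h)]}.$$
For $y>2$, let $\eta_y>0$ be the unique solution of $\chi(y,\eta)=2$ (see Appendix A).

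**Theorem 5.7.** *Fix $y>2$ and $0\le\eta<\eta_y$. Unless NP = RP, no polynomial-time algorithm samples $\pi_{y,\eta}$ within total variation $1/4$ for all DPPs with rational data. For $\eta=0$ this holds already for positive definite $L$-ensembles.*

**Corollary 5.8.** *Assume NP ≠ RP and fix a rational $y\ge1$. The distributions proportional to $\det(L_S)^y$, with $L$ positive definite, can be approximately sampled in polynomial time if and only if $y\le2$.*

## 6 Discussion

### 6.1 Limitations

For $y>2$ we do not settle the window $\eta_y\le\eta\le2$. Hardness is proved for general DPPs, and not for spanning trees or matroid distributions alone. The polynomials have large degree, and their constants deteriorate as $\eta\downarrow0$. Theorem 5.6 concerns an idealized diffusion with a warm start. We report no experiments.

### 6.2 Conclusion

For strongly Rayleigh targets with a computable generating polynomial, local entropy can be given any weight up to two, at any fixed smoothing level, at polynomial cost. Unless NP = RP, no larger weight has this property.

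## References

[1] P. Mohanty, R. Bhattacharya, R. Zhang. Entropy-guided sampling of flat modes in discrete spaces. arXiv:2505.02296, 2025.

[2] C. Baldassi et al. Unreasonable effectiveness of learning neural networks. *PNAS*, 2016.

[3] B. Li, R. Zhang. Entropy-MCMC: Sampling from flat basins with ease. *ICLR*, 2024.

[4] A. Kulesza, B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.

[5] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II. *STOC*, 2019.

[6] N. Ohsaka, T. Matsuoka. On the (in)tractability of computing normalizing constants for the product of determinantal point processes. *ICML*, 2020.

[7] N. Ohsaka. Some inapproximability results of MAP inference and exponentiated determinantal point processes. *JAIR*, 2022.

[8] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[9] A. Galanis, A. Kalavasis, A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645, 2024.

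[10] P. Brändén, J. Huh. Lorentzian polynomials. *Ann. of Math.*, 2020.

[11] G. Zanella. Informed proposals for local MCMC in discrete spaces. *JASA*, 2020.

[12] H. Guo, D. A. Spielman, X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.

[13] J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.

[14] N. Anari, S. Oveis Gharan, C. Vinzant. Log-concave polynomials I. *Duke Math. J.*, 2021.

[15] O. Thorin. On the infinite divisibility of the lognormal distribution. *Scand. Actuar. J.*, 1977.

[16] J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli*, 2018.

[17] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.

## A Analysis of the Flatness Parameter $\eta$

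**Strong coupling.** The ratio in the definition of $\chi$ is the mean of $\tanh^2h$ under the density proportional to $\exp\{y(\log\cosh h-\eta h^2/2)\}$. Its derivative in $\eta$ is $-\frac y2\operatorname{Cov}(\tanh^2h,h^2)<0$. So for $y>1$, $\chi$ decreases strictly from $y$ to $1$ as $\eta$ runs over $(0,\infty)$, and $\eta_y$ exists exactly when $y>2$. For fixed $\eta>1$, Laplace's method gives $\chi\to1+1/(\eta-1)$ as $y\to\infty$. Hence $\eta_y\to2$.

**Weak coupling.** Under Assumption 5.1, let $q$ be the vector of inclusion probabilities of $\pi(\cdot\mid a)$. Log-concavity of $g$ gives $\operatorname{Cov}(\mathbf 1_B)\preceq\operatorname{diag}(q)$. The complement gives $\operatorname{Cov}(\mathbf 1_B)\preceq\operatorname{diag}(1-q)$. Adding these yields $\operatorname{Cov}(\theta\mid a)\preceq2I$. Therefore
$$\nabla^2\mathcal F=\eta^{-2}\operatorname{Cov}(\theta\mid a)-\eta^{-1}I\preceq\eta^{-2}(2-\eta)I,$$
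and $p$ is strongly log-concave for $\eta>2$.

## B Proofs

### B.1 Proof of Lemma 4.1

By Thorin's theorem $R$ is infinitely divisible, and hence so is $X$. Thus $X=\sum_{j\ge1}jX_j$ with independent $X_j\sim\mathrm{Poisson}(\lambda_j)$. Every moment of $X/M$ is bounded uniformly in $M$. In particular,
$$\lambda_j\le\mathbb EX\le CM,\qquad\sum_jj^2\lambda_j=\operatorname{Var}X\le CM^2 .$$
The Poisson central moments give $\|(X+1)/M-R\|_y\le CM^{-1/2}$.

Let $K=M^6$. For $j\le M^2$, split $X_j$ into $K$ independent $\mathrm{Poisson}(\lambda_j/K)$ variables. Couple each one to a bit that it dominates, and give this bit weight $j/M$. Its success probability is $1-e^{-\lambda_j/K}$, rounded down to a nonnegative multiple of $K^{-2}$ with error at most $2K^{-2}$. Discard bits of probability zero.

The deficit $D=(X+1)/M-\tilde R$ satisfies $0\le D\le X/M$ and
$$\mathbb ED\le\sum_{j>M^2}\frac{j\lambda_j}{M}+\sum_{j\le M^2}\frac jM\cdot\frac{\lambda_j^2+2}{K}\le\frac CM .$$
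So $\mathbb ED^y\le(\mathbb ED)^{1/2}(\mathbb ED^{2y-1})^{1/2}\le CM^{-1/2}$, which proves the estimate.

To compute the $\lambda_j$, let $P_j=\Pr(X=j)$ and use the standard compound Poisson recursion
$$jP_j=\sum_{k=1}^jk\lambda_kP_{j-k}.$$
Since $P_0\ge e^{-CM}$, it suffices to know $P_0,\dots,P_{M^2}$ to $\mathrm{poly}(M)$ bits. Each $P_j$ is a Gaussian integral of a function that is analytic and bounded by $e^{\mathrm{poly}(M)}$ on a fixed strip. The trapezoidal rule therefore attains this accuracy in polynomial time. ∎

### B.2 Proof of Proposition 4.2

We use a consequence of Hölder's inequality. If $G,G'\ge0$ and $\|G-G'\|_y\le\kappa\|G\|_y$ with $\kappa<1$, then the laws proportional to $G^y$ and $G'^y$ are within $y2^{y-1}\kappa$ in total variation.

**The case $\eta>0$.** Give each coordinate an independent copy of the bits in Lemma 4.1. Couple them to $R_i$, independently over $i$, so that $\|R_i-\tilde R_i\|_y\le\delta\|R_i\|_y$ with $\delta=CM^{-1/(2y)}$.

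Let $G_i=g(\tilde R_1,\dots,\tilde R_i,R_{i+1},\dots,R_d)$. Since $g$ is multi-affine,
$$G_i-G_{i-1}=(\tilde R_i-R_i)\,\partial_ig .$$
The factor $\partial_ig$ is independent of coordinate $i$, and $0\le R_i\,\partial_ig\le G_{i-1}$. Hence $\|G_i-G_{i-1}\|_y\le\delta\|G_{i-1}\|_y$, and
$$\|g(\tilde R)-g(R)\|_y\le\big((1+\delta)^d-1\big)\|g(R)\|_y .\tag{5}$$

Let $Q$ be the joint law of the bits and $R$, reweighted by $g(\tilde R)^y$. By (1) and (5), a suitable $M=\mathrm{poly}(d,1/\varepsilon)$ puts the $Q$-law of $a=\frac\eta2\log R$ within $\varepsilon$ of $p$.

Under $Q$ the bits have law $\mu\propto\hat\pi^y$, where $c_0=1/M$ and $\rho_e=(p_e/(1-p_e))^{1/y}$. The law of $R$ given the bits is unchanged by the reweighting, and the decoder samples it. For the decoder we use the quantile coupling of $\tilde R_i$ and $R_i$, which minimizes the $L^y$ distance. It is computable because $M\tilde R_i$ is a polynomially bounded integer whose law is found by convolution.

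**The case $\eta=0$.** Take $V_i=\{i\}$, $c_0=\tau$, $c_i=1/\tau-\tau$ and $\rho_i=\tau$. The lift has weights
$$\sum_B\pi(B)\tau^{|S\triangle B|}\in[\pi(S),\pi(S)+\tau].$$
Their $\ell^y$ distance from $\pi$ is at most $4^d\tau\|\pi\|_y$. Take $\tau$ to be a small constant times $\varepsilon4^{-d}$, and decode by the identity.

In both cases $g(\tilde R)$ varies by a factor of at most $(\max\tilde R_i/c_0)^d$. This gives the bound on $\max\hat\pi/\min\hat\pi$. ∎

### B.3 Proof of Proposition 5.3

The factors $\rho_e$ cancel from the matrices, so consider $w(S)=g(\tilde R(S))$.

**Adding elements.** Let $e\in V_i$ and $e'\in V_j$ be distinct and outside $S$, allowing $i=j$. Evaluate $g$ and its derivatives at $\tilde R(S)$. Multi-affinity gives
$$A^S_{ee'}=\frac{c_eg}{w(S+e)}\cdot\frac{c_{e'}g}{w(S+e')}\cdot(-\partial_i\partial_j\log g).$$
By (F1), the right side defines a positive semidefinite matrix when $e=e'$ is also allowed. Its diagonal entries are $(c_e\partial_ig)^2/(g+c_e\partial_ig)^2\le1$. Raising them to $1$ shows that $A^S\succeq0$.

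**Removing elements.** Form the parallel extension of $g$ whose elements are those of $S$, together with one extra element of weight $c_0$ for each coordinate. Call its coefficients $\tilde\pi(B)$. Then
$$\sum_{U\subseteq S}w(S\setminus U)\prod_{e\in U}u_e=\sum_B\tilde\pi(B)\prod_{e\in S\setminus B}(1+u_e).$$
The right side is the generating polynomial of the complement of $\tilde\pi$, evaluated at $1+u$ on $S$ and at $1$ on the extra elements. By (F1) it is log-concave near $u=0$. Its negative logarithmic Hessian at $0$ is the required matrix, conjugated by a positive diagonal matrix.

**Powers.** This step is as in [5, 10]. Passing from $w$ to $w^\alpha$ applies $t\mapsto1-(1-t)^\alpha$ to each matrix entry. This function fixes $1$, and its power series has nonnegative coefficients and converges on $[-1,1]$. All entries lie in this interval, so the Schur product theorem applies. ∎

### B.4 Proof of Proposition 5.4

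Let $V=\{1,\dots,n\}$.

**Step 1: a Lorentzian polynomial.** For $N\ge n+2$, consider
$$\sum_S\psi(S)\,v^S\frac{s^{N-|S|}}{(N-|S|)!}.$$
Its support consists of the integer points of a box with a fixed coordinate sum, so it is M-convex. Each nonzero quadratic derivative has a Hessian with entries $\psi(S)$, $\psi(S+e)$ and $\psi(S+e+e')$, and with zero diagonal in the $v$ variables. The Schur complement of $\psi(S)$ is congruent to $-A^S$. So the polynomial is Lorentzian by (F2).

The same holds for $S\mapsto\psi(V\setminus S)$, in variables $(u,s)$. Multiply the two polynomials, differentiate $2N-n$ times in $s$, and set $s=0$. The surviving terms have $|S|=|S'|$ and carry the factor $\binom{2N-n}{N-|S|}$. Divide by $\binom{2N-n}{N}$ and let $N\to\infty$. It follows that
$$H(u,v)=\sum_{|S|=|S'|}\psi(S)\psi(S')\,u^{V\setminus S}v^{S'}$$
is Lorentzian of degree $n$.

**Step 2: a flow.** Write $\alpha_k=\partial/\partial u_k$, $\beta_k=\partial/\partial v_k$ and $\gamma_k=\alpha_k+\beta_k$. For a differential operator $D$ of order $n$, let $\langle D\rangle$ be the number $DH$. Since $H$ is multi-affine, we may set $\alpha_k^2=\beta_k^2=0$.

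For $T\subseteq\{2,\dots,n\}$, let $\delta_k=\beta_k$ if $k\in T$, and $\delta_k=\alpha_k$ otherwise. Put $D_k=\delta_2\cdots\delta_k$ and $\Gamma_k=\gamma_{k+1}\cdots\gamma_n$. Define
$$z_0=\sum_T\psi(T)^2,\qquad z_1=\sum_T\psi(T+1)^2,\qquad\omega_k(T)=\psi(T+1)\psi(T+k)\quad(k\notin T).$$
Reading off coefficients of $H$ gives
$$\langle\alpha_1D_n\rangle=\psi(T)^2,\qquad\langle\beta_1D_n\rangle=\psi(T+1)^2,$$
$$\Big\langle\alpha_k\beta_k\prod_{j\ne1,k}\delta_j\Big\rangle=\Big\langle\alpha_1\beta_1\prod_{j\ne1,k}\delta_j\Big\rangle=\omega_k(T\setminus\{k\}).\tag{6}$$

We construct first-order operators $Y_k$, depending only on $T\cap\{2,\dots,k\}$, such that
$$\langle D_kY_k\Gamma_k\rangle=0.\tag{7}$$
Start with $Y_1=\beta_1/z_1-\alpha_1/z_0$. Given $Y=Y_{k-1}$, consider the bilinear form
$$q(\ell,\ell')=\langle D_{k-1}\Gamma_k\,\ell\ell'\rangle .$$
It has at most one positive eigenvalue by (F2). Also $q(\alpha_k,\beta_k)>0$, and (7) at $k-1$ says $q(\gamma_k,Y)=0$. Set
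$$t_k=\frac{q(\alpha_k,Y)}{q(\alpha_k,\beta_k)},\qquad Y_k=\begin{cases}Y+t_k\alpha_k,&k\in T,\\ Y-t_k\beta_k,&k\notin T.\end{cases}$$
Then $q(\delta_k,Y_k)=0$, which is (7). The number $t_k$ depends only on $T\cap\{2,\dots,k-1\}$.

The operator $Y'=Y+t_k\alpha_k-t_k\beta_k$ is $q$-orthogonal to $\alpha_k$ and $\beta_k$. Since $q(\gamma_k,\gamma_k)>0$, the signature forces $q(Y',Y')\le0$. Equivalently,
$$2t_k^2\,q(\alpha_k,\beta_k)\le-q(Y,Y).\tag{8}$$

Sum (8) over all choices of $T\cap\{2,\dots,k-1\}$. The right side collapses one coordinate at a time, because
$$\beta_j(Y_{j-1}+t_j\alpha_j)^2+\alpha_j(Y_{j-1}-t_j\beta_j)^2=\gamma_jY_{j-1}^2 .$$
Using $Y_1^2=-2\alpha_1\beta_1/(z_0z_1)$ and (6), we obtain
$$\sum_{T\not\ni k}t_k^2\,\omega_k(T)\le\frac{1}{z_0z_1}\sum_{T\not\ni k}\omega_k(T)\le\frac1{2z_0z_1}.\tag{9}$$
The last step uses $2\omega_k(T)\le\psi(T+1)^2+\psi(T+k)^2$ and $z_0+z_1=1$.

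Put $J_k(T)=t_k\omega_k(T)$. At $k=n$, equation (7) becomes the flow equation
$$\frac{\psi(T+1)^2}{z_1}-\frac{\psi(T)^2}{z_0}=\sum_{k\notin T}J_k(T)-\sum_{k\in T}J_k(T-k),\tag{10}$$
where $k$ ranges over $\{2,\dots,n\}$.

**Step 3: the Poincaré inequality.** Let $\hat T$ be whichever of $T$ and $T+1$ has larger $\psi$, breaking ties arbitrarily. Let $\mathbb E_1$ and $\mathbb E_0$ be expectations under $\mu$ given $1\in S$ and $1\notin S$. By (10),
$$\begin{aligned}\mathbb E_1f-\mathbb E_0f={}&\sum_T\Big[\tfrac{\psi(T+1)^2}{z_1}\big(f(T+1)-f(\hat T)\big)-\tfrac{\psi(T)^2}{z_0}\big(f(T)-f(\hat T)\big)\Big]\\&+\sum_T\sum_{k\notin T}J_k(T)\big(f(\hat T)-f(\widehat{T+k})\big).\end{aligned}$$

In the first sum only the lighter state contributes, and its squared weight is at most $\psi(T)\psi(T+1)$. In the second, $\omega_k(T)\le\psi(\hat T)\psi(\widehat{T+k})$. All pairs of states that occur are distinct and at distance at most two. Cauchy–Schwarz and (9) give
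$$(\mathbb E_1f-\mathbb E_0f)^2\le\Big(\frac1{z_0}+\frac1{z_1}+\frac{n-1}{2z_0z_1}\Big)\mathcal E(f)\le\frac{n}{z_0z_1}\,\mathcal E(f).$$

Conditioning on element $1$ preserves double log-concavity. Induction and the law of total variance give
$$\operatorname{Var}_\mu f\le\big((n-1)^2+n\big)\mathcal E(f)\le n^2\mathcal E(f).$$

**Step 4: the spectral gap.** Center $f$ so that $\mathbb E_\mu f=0$. If $\psi(S')\le\psi(S)$, then $\psi(S)\psi(S')f(S)^2\le\psi(S)^2f(S)^2$. Otherwise,
$$\psi(S)\psi(S')f(S)^2\le2\psi(S)\psi(S')(f(S)-f(S'))^2+2\psi(S')^2f(S')^2 .$$
A ball of radius two has at most $2n^2$ points. Summing over ordered pairs yields
$$\sum_S\psi(S)W(S)f(S)^2\le6n^2\operatorname{Var}_\mu f+2\mathcal E(f)\le8n^4\mathcal E(f).$$
Divide by $\sum_S\psi(S)W(S)$. The left side is then at least $\operatorname{Var}_\nu f$, and $\mathcal E$ becomes the Dirichlet form of $P$. ∎

### B.5 Proof of Theorem 5.5

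By Propositions 5.3 and 5.4, the lazy chain is within $\varepsilon'$ of $\nu$ after $O(n^4\log(1/(\varepsilon'\min\nu)))$ steps. Both $n$ and $\log(1/\min\nu)$ are polynomial by Proposition 4.2.

Under $\nu$, an accepted state has law $\mu$. The acceptance probability is $\sum\psi^2/\sum\psi W\ge1/(2n^2)$. Hence $\varepsilon'=c\varepsilon/n^2$ and $O(n^2\log(1/\varepsilon))$ trials suffice to sample $\mu$, and Proposition 4.2 decodes the result.

The algorithm makes polynomially many transitions. Inverse-polynomial relative errors in $g$ therefore change its output law by at most a small multiple of $\varepsilon$.

Finally, $\pi(\cdot\mid a)$ satisfies Assumptions 5.1 and 5.2 after $R$ is rounded to polynomially many bits. It can be sampled by the case $y=1$, $\eta=0$, which has just been proved. ∎

### B.6 Proof of Theorem 5.6

Use the law $Q$ of Section B.2, now with the coupling from Lemma 4.1. Choose $M=\mathrm{poly}(d,1/\varepsilon)$ large, with $M\ge d^5$, so that $\operatorname{Var}_pf\le\operatorname{Var}_Qf+\varepsilon/2$.

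Let $f_{ij}$ be the $p$-conditional mean of $f$ given all coordinates except $i$ and $j$, allowing $i=j$. Put $\Delta_{ij}=(f-f_{ij})^2\le4$ and $\bar f(S)=\mathbb E_Q[f\mid S]$.

Given $S$, the coordinates are independent. The Efron–Stein inequality gives
$$\mathbb E_Q\operatorname{Var}(f\mid S)\le\sum_i\mathbb E_Q\Delta_{ii}.$$
If $S\triangle S'\subseteq V_i\cup V_j$, then $f_{ij}$ has the same mean given $S$ as given $S'$. Hence
$$(\bar f(S)-\bar f(S'))^2\le2\,\mathbb E_Q[\Delta_{ij}\mid S]+2\,\mathbb E_Q[\Delta_{ij}\mid S'].$$
Neighboring values of $\mu$ differ by a factor of at most $M^C$. Applying (3) to $\bar f$ therefore gives
$$\operatorname{Var}_Qf\le M^C\sum_{i,j}\mathbb E_Q\Delta_{ij}.\tag{11}$$

Next we replace $Q$ by $p$. Let $E_i$ be the event $\tilde R_i>(1+1/d)R_i$. Before reweighting, Lemma 4.1 and a Poisson tail bound give
$$\Pr(E_i)\le\Pr(R_i<M^{-1/2})+e^{-c\sqrt M/d^2}.$$
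This decays faster than every power of $M$.

Given the other coordinates, the weight has the form $(A+B\tilde R_i)^y$ with $A,B\ge0$. The moments of $\tilde R_i$ are bounded and its mean is bounded below, so $\|A+B\tilde R_i\|_{2y}\le C\|A+B\tilde R_i\|_y$. Cauchy–Schwarz gives $Q(E_i)\le C\Pr(E_i)^{1/2}$.

Outside $\bigcup_iE_i$ we have $g(\tilde R)\le e\,g(R)$. Together with (5), this shows
$$\mathbb E_Q\Delta_{ij}\le C\,\mathbb E_p\Delta_{ij}+4\sum_kQ(E_k).$$
For large $M$, the last term contributes at most $\varepsilon/2$ to (11).

Under $p$, the conditional density of $(a_i,a_j)$ is within a constant factor of a mixture of Gaussians with covariance $(\eta/y)I$ and centers in $\{\pm1\}^2$. Such mixtures have Poincaré constant bounded in terms of $y$ and $\eta$ [16], and bounded perturbations preserve this. The same holds in one coordinate when $i=j$. So $\mathbb E_p\Delta_{ij}\le C\,\mathbb E_p\|\nabla f\|^2$, which proves the inequality.

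For the diffusion, let $f_t\in[0,1]$ be its density relative to $p$, divided by $w$. Then
$$\frac d{dt}\operatorname{Var}_pf_t=-\frac2y\,\mathbb E_p\|\nabla f_t\|^2 .$$
Apply the inequality with error $\varepsilon^2/w^2$ and use Grönwall's lemma. The total variation distance is at most $\frac w2(\operatorname{Var}_pf_t)^{1/2}$. ∎

### B.7 Proof of Theorem 5.7

First let $0<\eta<\eta_y$, so that $\chi>2$. In this case we rule out total variation error $1/2$.

Put $h=a/\eta$. Unless stated otherwise, norms refer to independent $h_i\sim\mathcal N(0,1/(y\eta))$. For $E\subseteq\{\pm1\}^d$, let $Z_E(h)=\sum_{\theta\in E}\pi(\theta)e^{\langle h,\theta\rangle}$, and let $Z$ be the full sum. By Hölder's inequality,
$$\pi_{y,\eta}(E)=\frac{\mathbb E[Z_EZ^{y-1}]}{\mathbb E[Z^y]}\le\frac{\|Z_E\|_y}{\|Z\|_y}.\tag{12}$$

**Step 1: one block.** For scalar $h$, let $\kappa=\|\cosh h\|_y$ and $\Psi(b)=\log(\|\cosh(h+b)\|_y/\kappa)$. Let $I$ and $I_y$ be the Legendre transforms of $\log\cosh$ and $\Psi$. Both are even and continuous on $[-1,1]$. Put $J=I-I_y$.

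Write $C_b=\cosh(h+b)$. Differentiation gives
$$\Psi''=1-\Psi'^2+(y-1)\operatorname{Var}(\tanh(h+b)),$$
where the variance is taken after reweighting by $C_b^y$. Hence $J$ is convex and $J''(0)=1-1/\chi$. If $\Psi'(b)=m$, then
$$\mathbb E[C_b^{y-1}e^{\pm(h+b)}]=(1\pm m)\,\mathbb EC_b^y.\tag{13}$$
It follows that
$$J'(m)=\operatorname{artanh}m-b=\tfrac12\log\frac{\mathbb E[C_b^{y-1}e^h]}{\mathbb E[C_b^{y-1}e^{-h}]}.$$
This is bounded, because $e^{-|h|}\le C_b/\cosh b\le e^{|h|}$. Thus $J\in C^1[-1,1]$.

For a block of $\ell$ coordinates, let $u_m(h)$ be the average of $e^{\langle h,\theta\rangle}$ over $\theta\in\{\pm1\}^\ell$ with mean $m$. We claim that
$$e^{\ell J(m)}\le\kappa^{-\ell}\|u_m\|_y\le(\ell+1)e^{\ell J(m)},\tag{14}$$
where the lower bound is needed only for $|m|<1$.

Let $T_b=\prod_i\cosh(h_i+b)$. The fraction of vectors with mean $m$ is at least $e^{-\ell I(m)}/(\ell+1)$, so
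$$u_m\le(\ell+1)e^{\ell(I(m)-bm)}T_b .$$
Taking norms and optimizing over $b$ gives the upper bound. For the lower bound choose $\Psi'(b)=m$. By (13),
$$\mathbb E[u_mT_b^{y-1}]=e^{\ell(I(m)-bm)}\|T_b\|_y^y,$$
and Hölder's inequality completes (14).

**Step 2: the DPP.** Let $G$ be a cubic graph on $N$ vertices. We will fix a small rational $\epsilon$, and then a large constant $\ell$ with $\epsilon\ell$ an integer. Form an $\ell$-regular multigraph on the $2N$ nodes $v^\pm$ as follows.

- For each vertex $v$, join $v^+$ to $v^-$ by $(1-3\epsilon)\ell$ edges.
- For each edge $uv$ of $G$ and each sign, join $u^\pm$ to $v^\pm$ by $\epsilon\ell$ edges.

Work in $\mathbb R^{N\ell}$, with one coordinate per edge of the multigraph. For each node, independently choose a Haar-random orthonormal basis of the coordinate subspace of its $\ell$ edges. This gives $d=2N\ell$ vectors $v_i$ in $2N$ blocks. Let $\pi$ be the DPP with
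$$g(x)=2^{-N\ell}\det\Big(\sum_ix_iv_iv_i^\top\Big).$$

Setting $x_i=z_j$ throughout each block $j$ turns $g$ into the product of $(z_j+z_{j'})/2$ over all edges $jj'$. So for every choice of bases, the block counts have the law of the in-degrees in a uniformly random orientation.

Let $m=(m_j)$ be the vector of block means, $P(m)$ its probability, and $Z_m$ the corresponding part of $Z$. Averaging $Z_m$ over permutations within blocks gives $\bar Z_m=P(m)\prod_ju_{m_j}$. We claim that
$$\|Z_m\|_y\ge\|\bar Z_m\|_y,\qquad\mathbb E_{\rm bases}\|Z_m\|_y\le(\ell+1)^{2yN}\|\bar Z_m\|_y.\tag{15}$$
The first bound is the triangle inequality.

For the second, fix a set $B$ and all bases but one. Then $\pi(B)$ is a constant multiple of $\det(A^\top O)^2$, where $A$ is a fixed $\ell\times k$ matrix and $O$ consists of $k$ columns of the remaining basis. Realize $O$ by the polar decomposition of an $\ell\times k$ Gaussian matrix $\Xi$. Then
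$$\det(A^\top\Xi)^2=\det(A^\top O)^2\,\det(\Xi^\top\Xi),$$
and the two factors on the right are independent. The left side is a constant times a product of independent chi-square variables with $1,\dots,k$ degrees of freedom.

Let $r=\lceil y\rceil$. A chi-square variable with $i$ degrees of freedom has $L^r$ norm at most $i+r-1$. So over this one basis, the ratio of the $L^y$ norm of $\pi(B)$ to its mean is at most
$$\prod_{i\le k}\Big(1+\frac{r-1}{i}\Big)\le(\ell+1)^y .$$
Applying Minkowski's integral inequality one block at a time bounds the ratio over all bases by $(\ell+1)^{2yN}$. For each $h$, $Z_m(h)$ is a positive combination of the $\pi(B)$ and has mean $\bar Z_m(h)$. The triangle inequality, followed by integration over $h$, proves (15).

**Step 3: the optimization problem.** Describe an orientation by its biases. Let $s_v\in[-1,1]$ be the bias of the bundle $v^+v^-$ toward $v^+$. Let $r^\pm_{vu}=-r^\pm_{uv}$ be the bias of the bundle $u^\pm v^\pm$ toward $v^\pm$. Then
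$$m_{v^\pm}=\pm(1-3\epsilon)s_v+\epsilon\sum_{u\sim v}r^\pm_{vu}.$$
Define
$$\Phi(s,r)=\sum_jJ(m_j)-(1-3\epsilon)\sum_vI(s_v)-\epsilon\sum_{uv,\pm}I(r_{uv}^\pm).$$
There are $4N$ bundles. Binomial estimates and (14) give
$$\log(\kappa^{-d}\|\bar Z_m\|_y)=\ell\max\Phi+O(N\log(\ell+1)),\tag{16}$$
where the maximum is over attainable biases that produce $m$. We use the lower bound in (16) only when all $|m_j|<1$.

Put $\varphi=2J-I$ and $\xi_v=J'(s_v)$. Since $J'$ is uniformly continuous,
$$\begin{aligned}\Phi={}&\sum_v\big[\varphi(s_v)+3\epsilon(I(s_v)-2s_v\xi_v)\big]\\&+\epsilon\sum_{uv}\big[(\xi_u-\xi_v)(r^+_{uv}-r^-_{uv})-I(r_{uv}^+)-I(r_{uv}^-)\big]+o(\epsilon)N,\end{aligned}$$
uniformly in $G$, $s$ and $r$. Maximizing over $r$ gives
$$\max_r\Phi=\sum_v\varphi(s_v)+\epsilon\sum_{uv}K(s_u,s_v)+o(\epsilon)N.\tag{17}$$
Here $K$ is the continuous function
$$K(s,s')=2\log\cosh(\xi-\xi')+I(s)-2s\xi+I(s')-2s'\xi',$$
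with $\xi=J'(s)$ and $\xi'=J'(s')$.

The function $\varphi$ is even, $\varphi''(0)=1-2/\chi>0$, and $\varphi'(s)\to-\infty$ as $s\to1$. Its set $\mathcal A$ of maximizers is therefore a compact subset of $(-1,1)\setminus\{0\}$. Let $\varphi^*$ be the maximum and $s_0$ the smallest positive maximizer.

On $\mathcal A$ we have $2\xi=\operatorname{artanh}s$, so $I(s)-2s\xi=-\log\cosh2\xi$. Using $\cosh2\xi\cosh2\xi'=\cosh^2(\xi-\xi')+\sinh^2(\xi+\xi')$, we find
$$K(s,s')=-\log\bigg[1+\Big(\frac{\tanh\xi+\tanh\xi'}{1-\tanh\xi\tanh\xi'}\Big)^2\bigg]\le-\beta\,\mathbf 1\{ss'>0\}\qquad(s,s'\in\mathcal A).\tag{18}$$
Here $\beta=-\log(1-s_0^2)>0$, and equality holds when $|s|=|s'|=s_0$.

**Step 4: reading off a cut.** A configuration defines a cut by $\sigma_v=\operatorname{sign}(m_{v^+})$, with ties broken arbitrarily. Let $\mathrm{un}(\sigma)$ be its number of uncut edges, and let $\mathrm{opt}$ be the minimum of this number.

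Fix $\zeta>0$. Choose an open neighborhood of $\mathcal A$ on which $|s|>s_0/2$ and the inequality in (18) holds up to $\zeta$. Outside it, $\varphi\le\varphi^*-c$ for some $c>0$. Now choose $\epsilon$ so small that:

- $6\epsilon<s_0/2$, which gives $\sigma_v=\operatorname{sign}(s_v)$ whenever $s_v$ is in the neighborhood;
- $3\epsilon(\|K\|_\infty+\beta)\le c$, so the loss at any other vertex pays for its three edges;
- the error term in (17) is at most $\zeta\epsilon N$.

Since $G$ has $3N/2$ edges, all biases satisfy
$$\Phi\le N\varphi^*-\epsilon\beta\,\mathrm{un}(\sigma)+\tfrac52\zeta\epsilon N.$$
Conversely, take $s_v=\pm s_0$ along an optimal cut, maximize over $r$, and round to attainable biases. For large $\ell$, all $|m_j|<1$ and
$$\Phi\ge N\varphi^*-\epsilon\beta\,\mathrm{opt}-2\zeta\epsilon N.$$

Let $E$ be the event $\mathrm{un}(\sigma)\ge\mathrm{opt}+6\zeta N/\beta$. Combine (12), (15) and (16), summing over at most $(\ell+1)^{2N}$ vectors $m$. For a large enough constant $\ell$,
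$$\mathbb E_{\rm bases}\,\pi_{y,\eta}(E)\le\exp\{-\tfrac32\zeta\epsilon\ell N+O(N\log(\ell+1))\}\le e^{-N}.$$

Round the vectors to polynomially many bits, so that $\pi$ changes by at most $4^{-d}$ in $\ell^1$. All the functions $e^{\langle h,\theta\rangle}$ have the same norm, and $\max\pi\ge2^{-d}$. So the last ratio in (12) changes by $O(2^{-d})$.

A sampler with error $1/2$ thus returns a cut within $6\zeta N/\beta$ of the maximum with probability at least $1/2-o(1)$. The maximum cut has at least $3N/4$ edges, and $\zeta$ is arbitrary. Approximating MAX-CUT on cubic graphs within some constant factor is NP-hard [17]. Since the size of a cut can be checked, NP = RP.

**Step 5: the case $\eta=0$.** Pick a rational $\eta'\in(0,\eta_y)$, and apply Proposition 4.2 at $\eta'$ to the DPP just constructed. Put $A=c_0\sum_iv_iv_i^\top\succ0$, and $v_e=v_i$ for $e\in V_i$. Then
$$\det\Big(A+\sum_{e\in S}c_ev_ev_e^\top\Big)=\det A\cdot\det\big((I+\Omega)_S\big),\qquad\Omega_{ee'}=\sqrt{c_ec_{e'}}\;v_e^\top A^{-1}v_{e'} .$$
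So the lift is the $L$-ensemble with
$$L=\operatorname{diag}(\sqrt\rho)\,(I+\Omega)\operatorname{diag}(\sqrt\rho).$$
This matrix has polynomial size, polynomially bounded entries, and least eigenvalue at least an inverse polynomial. Rounding it to rationals changes all principal minors by a negligible relative amount.

Suppose we could sample from $\det(L_S)^y$ within total variation $1/4$. Decoding gives $a$, and sampling the DPP $\pi(\cdot\mid a)$ gives $\theta$ within $1/2$ of $\pi_{y,\eta'}$. By Step 4, NP = RP. ∎
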